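# A burn-in result for adaptive Langevin algorithms on log-concave targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Metropolis-adjusted Langevin algorithm whose step size is tuned, with constant gain, from its own accept/reject decisions. The target is strongly log-concave on $\mathbb R^d$, with $L$-Lipschitz log-gradient and condition number $\kappa$. The dimension $d$ is large, and the step size ranges over $[d^{-2}/L,\,d^{-1/4}/L]$. We prove that, from any starting point, $\tilde O(\kappa\sqrt d)$ iterations reduce the log density ratio to the target to $\tilde O(\kappa\sqrt d)$, outside an event of small probability. For sums of smooth ridge functions with bounded condition number, the algorithm also finds the step size $d^{-1/3}$, up to a logarithmic factor. Freezing this step size gives total variation error $1/d$ after $\tilde O(\sqrt d)$ iterations in all. No step-size rule can improve the exponent $1/2$.

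## 1 Introduction

A Metropolis-Hastings algorithm samples from a density $\pi\propto e^{-U}$ by proposing a move and then accepting or rejecting it. Almost any proposal gives the correct stationary distribution, but the time taken to reach it depends strongly on the length of the proposed moves. In practice this length is adjusted during the run. We ask how long such a self-tuning algorithm takes to burn in.

### 1.1 Metropolis-adjusted Langevin algorithms (MALA)

From a state $x\in\mathbb R^d$, MALA with step size $h$ proposes

$$Y=x-\tfrac h2\nabla U(x)+\sqrt h\,Z,\qquad Z\sim N(0,I). \tag{1}$$

Let $q_h(x,\cdot)$ be the density of $Y$. The proposal is accepted with probability $1\wedge e^{R_h(x,Y)}$, where

$$R_h(x,y)=\log\frac{\pi(y)q_h(y,x)}{\pi(x)q_h(x,y)}.$$

We write $r_h(x)$ for the probability of rejection, so that $r_h(x)\le \mathbb E\,R_h(x,Y)_-$. Iterating (1) without rejections gives the *unadjusted chain*.

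### 1.2 Choosing the step size

For smooth product targets in stationarity, the best step size has order $d^{-1/3}$ and acceptance rate 0.574 [22]. Marshall and Roberts [19] pursue this rate with the following scheme.

**Algorithm 1.** Fix bounds $0<\underline h<\bar h$, an integer $M\geq1$, and a function $\sigma:\{0,1\}^M\to[-\gamma,\gamma]$ with $\sigma(0,\dots,0)<0<\sigma(1,\dots,1)$. Choose $X_0=x_0$, $h_1\in[\underline h,\bar h]$ and indicators $(a_j)_{j\le0}$ arbitrarily. For $n=1,2,\dots$:

1. Obtain $X_n$ from $X_{n-1}$ by one MALA step of size $h_n$.
2. Set $a_n=1$ if the proposal was accepted, and $a_n=0$ otherwise.
3. Let $h_{n+1}$ be the point of $[\underline h,\bar h]$ nearest to $h_n\exp\sigma(a_{n-M+1},\dots,a_n)$.

In [19], $M=10$ and $e^\sigma=1\pm0.001$, according to whether the recent acceptance rate reaches 0.574. This gain is kept constant for about half of the run and is then reduced. The Robbins-Monro rule $\sigma(a)=\gamma(a-0.574)$ is another example.

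Ergodicity theorems for adaptive step sizes [5, 6, 19, 23, 25] require the adaptation to diminish, and do not give the length of the burn-in as a function of the dimension. Rates under drift conditions appear in [9], and the cost of learning a preconditioner is studied in [15]. For product targets, scaling limits indicate that the transient phase needs steps of order $d^{-1/2}$ [13, 16].

More is known without adaptation. For smooth strongly log-concave targets, MALA mixes in $\tilde O(\kappa\sqrt d)$ iterations from a warm start [12, 26]. From a cold start, a fixed step size can need nearly $\kappa d$ iterations [17]. A different algorithm can supply the warm start [2], and randomising the step size improves the spectral gap [21]. Specially designed samplers are faster still; see for example [10]. None of these results covers feedback from the chain to its step size, and we know of no published burn-in bound for Algorithm 1 that is polynomial in $d$.

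We prove three results, for large $d$ and arbitrary $x_0$. The notation $\tilde O$ hides logarithms of $d$, $\kappa$, $1/(L\underline h)$, the inverse failure probability and the scaled distance from $x_0$ to the mode.

- **The step size does not collapse** (Theorem 3.1). If $U$ is convex and $L$-smooth, and the bounds satisfy Condition 2.1, the accepted step sizes accumulate at rate at least $1/(L\sqrt d)$, up to logarithms.
- **Burn-in takes $\tilde O(\kappa\sqrt d)$ iterations** (Theorem 4.2). If also $U$ is strongly convex and $L\bar h\le d^{-1/4}$, the log density ratio is $\tilde O(\kappa\sqrt d)$ at each later time, outside an event of small probability. The adaptation never has to diminish.
- **Adapting and then freezing works** (Theorem 5.2). For smooth ridge models with bounded $\kappa$, the algorithm finds the scale $d^{-1/3}$ up to a logarithmic factor, and the whole procedure converges in total variation in $\tilde O(\sqrt d)$ iterations.

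The proofs use a particular feature of the rule in [19]: it sees only one bit per iteration. Once the string of bits is specified, the accepted moves form an unadjusted chain with deterministic step sizes. It is therefore enough to prove bounds for that chain that survive a union bound over all strings.

## 2 Adaptive step-size rules

We call $(M,\sigma)$ the *rule* and $\lambda_n=(h_{n+1},a_{n-M+1},\dots,a_n)$ the *adaptive parameter*. The pair $(X_n,\lambda_n)$ is a Markov chain.

**Condition 2.1.** $U\in C^2$ and $0\preceq\nabla^2U\preceq LI$. The bounds satisfy $L\underline h\le d^{-2}$ and $d^{-1/2}\le L\bar h\le1$.

Put $\ell=\log(1/(L\underline h))$ and $\theta=e^{\gamma(M+1)}$. Throughout we assume $d\ge d_0$. The positive constants $c,C,d_0$ depend only on the rule unless stated otherwise. In proofs we rescale space so that $L=1$.

For a stretch of $N$ consecutive iterations, let $\mathrm{Rej}(h)$ count the rejections made with step size at most $h$. Let $\mathrm{Acc}(h)$ count the acceptances made with step size at least $h$.

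**Lemma 2.2.** *There are $r_0,c_0\in(0,1/10)$ such that, for $N\ge\ell/r_0$ and $h\in[\theta\underline h,\bar h]$:*

1. *If $\mathrm{Rej}(h)\le3r_0N$, then $\mathrm{Acc}(h/\theta)\ge2c_0N$, and fewer than $N/2$ iterations have $h_n\le h/\theta$.*
2. *If $\mathrm{Acc}(h)\le3r_0N$, then fewer than $N/2$ iterations have $h_n\ge\theta h$.*

*Proof.* Call $n$ exceptional if its window $\{n-M+1,\dots,n\}$ begins before the stretch or contains a rejection counted in $\mathrm{Rej}(h)$. There are at most $M(\mathrm{Rej}(h)+1)$ such $n$. If $n$ is not exceptional and $\log(h/h_n)\ge\gamma(M-1)$, its window contains only acceptances.

Hence $V_n=(\log(h/h_n)-\gamma M)_+$ increases only at exceptional $n$, and by at most $\gamma$. It falls by $\sigma(1,\dots,1)$ at every other $n$ with $h_n\le h/\theta$. Since $0\le V_n\le\ell$,

$$\#\{n:h_n\le h/\theta\}\le C(\mathrm{Rej}(h)+\ell).$$

The symmetric argument gives $\#\{n:h_n\ge\theta h\}\le C(\mathrm{Acc}(h)+\ell)$ for every $h\ge\underline h$. An iteration with $h/\theta<h_n<h$ is counted in $\mathrm{Rej}(h)$ or in $\mathrm{Acc}(h/\theta)$. Thus $N\le C(\mathrm{Rej}(h)+\mathrm{Acc}(h/\theta)+\ell)$. Take $r_0$ small. □

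We often use Hoeffding's inequality in this form: if $N$ successive events each have conditional probability at most $p$, then more than $2pN$ of them occur with probability at most $e^{-2p^2N}$.

### 2.1 A limit on the speed of any rule

The following is a non-asymptotic form of the obstruction identified in [13].

**Proposition 2.3.** *Let $\pi=N(0,I)$ and $X_0=0$, and let the step sizes depend on the past in any way. The set $E=\{|x|^2<d/2\}$ has $\pi(E)\le e^{-d/16}$, but $\mathbb P(X_n\in E)\ge1-6n/\sqrt d$.*

*Proof.* The first bound is the usual chi-squared tail bound. Here $R_h=-hJ/8$, where $J=|Y|^2-|x|^2$. If $h\ge d^{-1/2}$, then $J_+(1\wedge e^{R_h})\le3\sqrt d$. If $h\le d^{-1/2}$ and $x\in E$, then $\mathbb EJ_+\le2\sqrt{hd}+hd\le3\sqrt d$. So the chain stopped on leaving $E$ has $\mathbb E|X_n|^2\le3n\sqrt d$. Apply Markov's inequality. □

## 3 Stability of the step size

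A smooth convex potential can have points at which steps much longer than $1/(Ld)$ are almost always rejected [17]. We show that the adaptive chain meets such points too rarely to be slowed down.

**Theorem 3.1.** *Under Condition 2.1, for every initial state and every $n\ge C\ell^2\sqrt d$,*

$$\mathbb P\Big(\sum_{j=1}^na_jh_j\ge\frac{c\,n}{L\ell^2\sqrt d}\Big)\ge1-2e^{-cn}.$$

Write $\mathcal H$ for differential entropy, $\mathcal I$ for Fisher information and $I(\cdot\,;\cdot)$ for mutual information. Let $W_t$ denote an independent $N(0,tI)$ vector. We use the following standard facts; see [7] for the functional inequalities.

- The derivative of $t\mapsto\mathcal H(X+W_t)$ is $\frac12\mathcal I(X+W_t)$, which is non-increasing.
- By Tweedie's formula, $\mathbb E|X-\mathbb E[X\mid X+W_t]|^2=td-t^2\mathcal I(X+W_t)$.
- (Talagrand's inequality.) A law with relative entropy $k$ with respect to $N(\mu,tI)$ can be coupled to it with mean squared distance at most $2tk$.

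Let $D(x,y)=U(x)-U(y)-\nabla U(y)\cdot(x-y)$. Convexity and smoothness give $D(x,y)\ge\frac12|\nabla U(x)-\nabla U(y)|^2$. With $g=\nabla U(x)$ and $g'=\nabla U(Y)$, direct calculation gives

$$R_h(x,Y)=D(x,Y)+\tfrac{\sqrt h}2Z\cdot(g-g')-\tfrac h8|g-g'|^2\ge-\tfrac h6|Z|^2\qquad(h\le1).$$

Therefore

$$r_h(x)\le hd/6\quad\text{for every }x. \tag{2}$$

### 3.1 Acceptance from a locally smooth distribution

**Lemma 3.2.** *Let $X$ and $e$ be square-integrable random vectors, possibly dependent, with $\mathcal I(X)<\infty$. For $0<\eta\le1/4$,*

$$\mathbb E\,r_{2\eta}(X+e)\le C\sqrt d\,\Big(\eta+\eta^2\big[\mathcal I(X)-\mathcal I(X+W_\eta)\big]+\mathbb E|e|^2\Big).$$

*Proof.* We use the auxiliary-variable form of MALA from [24]. Let $W,W'$ be independent $N(0,\eta I)$ vectors, independent of $(X,e)$. Put

$$x=X+e,\qquad g=\nabla U(x),\qquad x'=x-\eta g+W+W',\qquad g'=\nabla U(x').$$

Keeping $x+W$ as an auxiliary variable in both the forward and the reverse move gives the log acceptance ratio

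$$\tilde R=D(x,x')+W'\cdot(g-g')-\tfrac\eta2|g-g'|^2.$$

The integral of a minimum is at most the minimum of the integrals, so integrating out the auxiliary variable can only increase acceptance. Thus $\mathbb E\,r_{2\eta}(x)\le\mathbb E\tilde R_-$.

Let $\bar X=X+W$ and $\mu=\mathbb E[X\mid\bar X]$. The mean relative entropy of the law of $X$ given $\bar X$, with respect to $N(\mu,\eta I)$, equals

$$\mathcal H(\bar X)-\mathcal H(X)-\tfrac\eta2\mathcal I(\bar X)\le\tfrac\eta2\big[\mathcal I(X)-\mathcal I(\bar X)\big].$$

By Talagrand's inequality we can write $X=\mu+W^*+e_0$. Here $W^*\sim N(0,\eta I)$ is independent of $(\bar X,W')$, and $\mathbb E|e_0|^2\le\eta^2[\mathcal I(X)-\mathcal I(\bar X)]$.

Set $e_1=e_0+e$, $z=\mu+W'$ and $V=\nabla U(z)-g'$. The identity $D(x,x')=D(x,z)+D(z,x')+V\cdot(x-z)$ gives

$$\tilde R=\Psi(W^*+e_1,W')+D(z,x')+(W^*+e_1)\cdot V-\tfrac\eta2|g-g'|^2,$$

where

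$$\Psi(w,w')=U(\mu+w)-U(\mu+w')-w\cdot\nabla U(\mu+w')+w'\cdot\nabla U(\mu+w).$$

The function $\Psi$ is antisymmetric, and $|\nabla_w\Psi|\le|w|+2|w'|$. So, given $\bar X$, the variable $\Psi(W^*,W')$ has mean zero. By the Gaussian Poincaré inequality its variance is at most $C\eta^2d$. Replacing $W^*$ by $W^*+e_1$ changes it by at most $|e_1|(|W^*|+|e_1|+2|W'|)$.

Next put $V_0=\nabla U(z)-\nabla U(\bar X-\eta\nabla U(\mu)+W')$. This vector is independent of $W^*$, and

$$|V-V_0|\le e_2:=|e|+\eta(|W^*|+|e_1|).$$

Let $u=V_0/|V_0|$, or $u=0$ if $V_0=0$. Then $W^*\cdot V\ge-|W^*\cdot u||V|-2|W^*|e_2$. Also $D(z,x')\ge\frac12|V|^2$ and $\frac\eta2|g-g'|^2\le\eta|x-z|^2+\frac14|V|^2$. Minimising over $|V|$ gives

$$\tilde R\ge\Psi(W^*+e_1,W')-\eta|x-z|^2-(|W^*\cdot u|+|e_1|)^2-2|W^*|e_2 .$$

We have $\mathbb E(W^*\cdot u)^2\le\eta$. With $\varepsilon^2=\mathbb E|e_0|^2+\mathbb E|e|^2$, it follows that

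$$\mathbb E\tilde R_-\le C\big(\eta\sqrt d+\eta^2d+\sqrt{\eta d}\,\varepsilon+\varepsilon^2\big).$$

This proves the lemma when $\eta\sqrt d\le1$. Otherwise the lemma is trivial. □

### 3.2 An entropy bound for the unadjusted chain

The next lemma says that conditioning on an event can destroy local smoothness at only a limited number of steps. Its use of entropy increments is in the spirit of the entropy method for random walks [8].

**Lemma 3.3.** *Let $\xi_0,\dots,\xi_p$ be the unadjusted chain from a fixed point, with deterministic steps $t_k\in(0,1]$ of sum $S$. Let $s>0$ and $b\ge1$ satisfy $bs\le1/2$. Let $J$ be a set of at least four indices, and for $k\in J$ suppose that $t_k\ge3s$ and $0<h'_k\le bs$. If the event*

$$\mathcal A=\{r_{h'_k}(\xi_k)>r_0\text{ for all }k\in J\}$$

*has probability $e^{-K}>0$, then*

$$r_0\le C_b\,s\sqrt d\,\Big(1+\frac{K+Ssd}{|J|}+\frac{Q}{|J|^2}\Big),\qquad Q=\frac d2\log\frac{S(2p+4K)}s+dS+2K.$$

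*Proof.* For $k\in J$, split the noise of step $k$ into independent Gaussian pieces $N^1,N^2,N^3$ with variances $t_k-2s$, $s$ and $s$. Each other step has one piece.

Now condition on $\mathcal A$. Define the *cost* of a piece as the mean relative entropy of its law given the earlier pieces, with respect to its original Gaussian law. By the chain rule, the costs sum to $K$. All positions after $\xi_0$ have bounded densities and finite second moments, and hence finite entropies.

For $k\in J$, apply Talagrand's inequality conditionally, using independent extra randomness, to write $N^2=\zeta+e$ and $N^3=\zeta'+e'$. Each of $\zeta,\zeta'$ is $N(0,sI)$ and independent of everything that precedes its piece. The quantities $\mathbb E|e|^2$ and $\mathbb E|e'|^2$ are at most $2s$ times the respective costs. We perform step $k$ as three moves:

$$\xi'_k=\xi_{k-1}-\tfrac{t_k}2\nabla U(\xi_{k-1})+N^1,\qquad\xi''_k=\xi'_k+\zeta,\qquad\xi_k=\xi''_k+e+N^3 .$$

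The middle move is an exact Gaussian convolution.

*A potential.* Let $G_t(X)=\mathcal H(X+W_t)-\mathcal H(X)=I(W_t;X+W_t)$, and put $\tau=(b+2)s$. For any increment $N$, data processing gives

$$G_\tau(X+N)\le G_\tau(X)+I(W_\tau;N\mid X+W_\tau). \tag{3}$$

Suppose that $N=\beta+N_0$, where $\beta$ is determined by the past and $N_0$ is a piece with original variance $v$ and cost $k_0$. Compare the conditional law of $N$ with $N(\hat\beta,vI)$, for any function $\hat\beta$ of $X+W_\tau$. The conditional mean of $N_0$ has mean square at most $2vk_0$. So the last term in (3) is at most

$$2k_0+\mathbb E|\beta-\hat\beta|^2/v. \tag{4}$$

For a move containing the drift, take $\hat\beta=-\frac{t_k}2\nabla U(X+W_\tau)$. Since $v\ge t_k/3$, the second term of (4) is at most $t_k\tau d$. For a third move, take $\hat\beta=0$.

A middle move lowers $G_\tau$ by $\delta_k:=G_\tau(\xi'_k)-G_\tau(\xi''_k)\ge0$. Since $G_\tau\ge0$, for each $k_*\in J$ we obtain

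$$\sum_{k\in J,\ k\ge k_*}\delta_k\le G_\tau(\xi'_{k_*})+2K+S\tau d. \tag{5}$$

*The initial value.* The map $x\mapsto x-\frac t2\nabla U(x)$ is a non-expansive diffeomorphism, and it lowers entropy by at most $td$. Also $\mathcal H(X+N)\ge\mathcal H(X)-I(X;N)$. By the comparison used for (4), adding the noise in all the moves other than the middle ones loses at most $2K$ of entropy in total. Each middle move gains $G_s(\xi'_k)$.

After the first middle move, the entropy is at least $\frac d2\log(2\pi es)$. The distance from $\xi_p$ to the noiseless trajectory is at most $\sum_k\sqrt{t_k}|Z_k|$. The variational formula for relative entropy gives $\mathbb E\sum_k|Z_k|^2\le2pd+4K$. Hence $\mathcal H(\xi_p)\le\frac d2\log(2\pi eS(2p+4K))$.

It follows that the sum of $G_s(\xi'_k)$ over all but the first $k\in J$ is at most $Q$. Concavity gives $G_\tau\le(\tau/s)G_s$. So some $k_*$ in the first half of $J$ has $G_\tau(\xi'_{k_*})\le C_bQ/|J|$.

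*Conclusion.* For $k\in J$, write $\mathcal I_k(t)=\mathcal I(\xi'_k+W_t)$. Then

$$\delta_k=G_s(\xi'_k)-G_s(\xi'_k+W_\tau)\ge\tfrac s2\big[\mathcal I_k(s)-\mathcal I_k(\tau)\big].$$

Apply Lemma 3.2 with $X=\xi'_k+\zeta+\zeta'$, error $e+e'$ and $\eta=h'_k/2$. Since $2s+\eta\le\tau$,

$$r_0\le\mathbb E\,r_{h'_k}(\xi_k)\le C_b\,s\sqrt d\,\big(1+\delta_k+\text{the costs of step }k\big).$$

Average over the $k\in J$ with $k\ge k_*$, and use (5). □

### 3.3 Proof of Theorem 3.1

Let $h_*=c_*/(\ell^2\sqrt d)$, with $c_*\le1/2$ to be chosen. For large $d$ we have $h_*\in[\theta\underline h,\bar h]$. Call iteration $j$ *bad* if $h_j\le h_*$ and $r_{h_j}(X_{j-1})>r_0$. The *record* of a run lists, for each $j\le n$, whether the iteration was accepted and whether it was bad. There are at most $4^n$ records, and each determines all the step sizes.

Fix a possible record with more than $r_0n$ bad iterations and with $S=\sum_j a_jh_j\le nh_*$. We claim that its probability is at most $e^{-2n}$.

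While the chain stays at one point, the step size reaches $\underline h$ within $C\ell$ iterations. By (2), no later iteration at that point is bad. So at least $cn/\ell$ accepted moves lead to a point at which a bad iteration occurs.

For the $k$th accepted move, let $t_k$ be its step size. If it leads to such a point, let $h'_k$ be the step size of the first bad iteration there. The step size can increase at most $M$ times in between, so $h'_k\le\theta t_k$.

There are $O(\ell)$ dyadic scales. So for some $u\in[\underline h,h_*]$, the set $J=\{k:u/2<h'_k\le u\}$ has $|J|\ge cn/\ell^2$. Take $b=6\theta$ and $s=u/b$. If the record occurs, then the event $\mathcal A$ of Lemma 3.3 holds for the unadjusted chain driven by the noise at the record's accepted iterations.

Suppose that $K=-\log\mathbb P(\mathcal A)\le2n$. Then

$$Ssd\le n,\qquad Q\le Cd(\ell+\log n)+n\sqrt d/\ell^2+4n.$$

Since $n\ge C\ell^2\sqrt d$, this gives $Q/|J|\le Cn$. Lemma 3.3 now yields $r_0\le Ch_*\sqrt d\,\ell^2=Cc_*$, which is false for small $c_*$. This proves the claim.

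All such records together have probability at most $4^ne^{-2n}$. By Hoeffding's inequality, outside an event of probability $e^{-cn}$, at most $2r_0n$ rejections with step size at most $h_*$ occur at iterations that are not bad. In the remaining case, either $S>nh_*$ or $\mathrm{Rej}(h_*)\le3r_0n$. By Lemma 2.2, the latter implies $S\ge2c_0nh_*/\theta$. □

## 4 Burn-in of the adaptive algorithm

**Condition 4.1.** Condition 2.1 holds, $\nabla^2U\succeq mI$ with $m>0$, and $L\bar h\le d^{-1/4}$.

Write $\kappa=L/m$, and let $x_*$ be the mode. We call the chain *$(K,\delta)$-warm at time $n$* if

$$\mathbb P(X_n\in E_{\lambda_n})\le\delta\quad\text{for every family of sets with }\pi(E_\lambda)\le e^{-K}.$$

Take $E_\lambda$ to be the set on which the conditional density of $X_n$ given $\lambda_n=\lambda$, relative to $\pi$, exceeds $e^K$, together with the possible atom $x_0$. This shows that the conditional densities are at most $e^K$ once an event of probability $\delta$ is removed.

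In particular, for $\delta\le1/2$, the law of $X_n$ is within $\delta$ in total variation of a law $\nu\le2e^K\pi$. Talagrand's inequality for $\pi$ bounds the squared 2-Wasserstein distance from $\nu$ to $\pi$ by $2(K+1)/m$. So $K=o(d)$ makes the mean squared error per coordinate vanish, on the scale $1/m$.

**Theorem 4.2.** *Assume Condition 4.1. For $0<\delta\le1/2$, put*

$$K=C\kappa\sqrt d\,\log^3\frac{\kappa}{\delta L\underline h}.$$

*From any initial state, Algorithm 1 is $(K,\delta)$-warm at every time $n\ge K\log(2+\sqrt L\,|x_0-x_*|)$.*

We need one further estimate for the unadjusted chain, stated for $L=1$.

**Proposition 4.3.** *Assume Condition 4.1. Run the unadjusted chain from $x$ with deterministic steps $t_1,\dots,t_p\in[\underline h,\bar h]$ of sum $S$. If $(|x-x_*|+\sqrt{2d/m})^2e^{-mS}\le\underline h$, then for every measurable set $E$,*

$$\mathbb P(\xi_p\in E)\le\exp\big\{C+C\bar h^2d\,(S+\log(1/\bar h))\big\}\,\pi(E)^{1/4}.$$

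*Proof.* See Appendix A. □

*Proof of Theorem 4.2.* Let $\ell'=\log(\kappa/(\delta\underline h))$, $T=C_1\kappa\ell'$ and $N=\lceil C T\ell^2\sqrt d\rceil$. By Theorem 3.1, given the past, the accepted steps in any $N$ consecutive iterations sum to at least $T$ with probability at least $1-\delta/4$.

Put $\rho_k=|X_k-x_*|$. Then $\rho_k\le e^{-ma_kh_k/2}\rho_{k-1}+|Z_k|$, and so

$$\mathbb E\rho_{k+N}\le\tfrac12\mathbb E\rho_k+N\sqrt d.$$

For $n\ge CN\log(2+\rho_0)$, it follows that $\mathbb E\max_{n-N\le k\le n}\rho_k\le5N\sqrt d$.

Let $\mathcal G$ be the event that this maximum is at most $\bar\rho=20N\sqrt d/\delta$ and that the accepted steps in $(n-N,n]$ sum to at least $T$. Then $\mathbb P(\mathcal G^c)\le\delta/2$. For $C_1$ large, $(\bar\rho+\sqrt{2d/m})^2e^{-mT}\le\underline h$.

On $\mathcal G$ there is a $k\in[n-N,n)$ for which the accepted steps in $(k,n]$ have sum in $[T,T+1]$. Fix $k$ and the string $a_{k+1},\dots,a_n$, and condition on the past up to time $k$. This determines the step sizes and $\lambda_n$. If the string occurs, $X_n$ is the endpoint of the corresponding unadjusted chain. Summing Proposition 4.3 over $k$ and over strings gives

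$$\mathbb P(X_n\in E_{\lambda_n},\ \mathcal G)\le2^{N+1}e^{C\sqrt d\,T}\sup_\lambda\pi(E_\lambda)^{1/4}.$$

This is at most $\delta/2$ when $\pi(E_\lambda)\le e^{-K}$. □

## 5 Application to a family of ridge models

With more smoothness, we can identify the step size that the algorithm finds and prove convergence in total variation.

**Condition 5.1.** Condition 4.1 holds with $L\underline h=d^{-2}$ and $L\bar h=d^{-1/4}$, and

$$U(x)=\sum_iu_i(b_i\cdot x).$$

There are at most $C_0d$ terms, and the matrix $B$ with rows $b_i$ has operator norm at most 1. Each $u_i$ is $C^5$, with $|u_i^{(j)}|\le C_0$ for $2\le j\le5$.

This covers well-conditioned Gaussians and smooth product targets. It also covers logistic regression with a well-conditioned Gaussian prior, $O(d)$ observations and a design of bounded operator norm. In this section and in Appendices B and C, the constants and $d_0$ may also depend on $m$, $L$ and $C_0$.

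**Theorem 5.2.** *Assume Condition 5.1. From any initial state, run Algorithm 1 for*

$$n\ge C\sqrt d\,(\log d)^3\log(2+|x_0-x_*|)$$

*iterations. Let $\hat h$ be a median of the last $\lceil\sqrt d\,\rceil$ step sizes, rounded down to a multiple of $\underline h$. Then:*

1. *The chain is $(Cd^{1/3}(\log d)^{4/3},\,d^{-3})$-warm at time $n$.*
2. *With probability at least $1-d^{-2}$, we have $c\,(d\log d)^{-1/3}\le\hat h\le Cd^{-1/3}$.*
3. *If the run continues with the fixed step size $\hat h$, then the law of $X_{n+k}$ is within $1/d$ of $\pi$ in total variation for every $k\ge d^{1/3}\exp\{C(\log d)^{2/3}\}$.*

By Proposition 2.3, no choice of step sizes can improve the exponent $1/2$ here or in Theorem 4.2.

**Lemma 5.3.** *Let $h\le d^{-1/4}$, and let $Y$ be the proposal from $x$. There is a set $\Omega$, independent of $h$, with $\pi(\Omega^c)\le\exp(-d^{3/5})$, such that:*

1. *For $K\ge1$, and $x$ outside a set of $\pi$-measure $e^{-K}$,*
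$$\mathbb E\,R_h(x,Y)_-\le C\big[h^3d+(h^{3/2}+h^2\sqrt K)(\sqrt d+K)\big].$$
2. *For $x\in\Omega$ and $t\ge1$, $\ \mathbb P(|R_h(x,Y)|\le t)\le Ct(h^3d)^{-1/2}+Cd^{-1/8}$.*
3. *For $x\in\Omega$, $\rho\le d^{1/4}$ and $|x'-x|\le\rho\sqrt h$, $\ \mathbb E|R_h(x',Y)-R_h(x,Y)|\le C\rho\sqrt{h^3d}$.*

*Proof.* See Appendix B. □

Fix $t\ge1$ so large that, with $c'=\min(c_0,r_0)$, we have $2e^{-t}\le c'$ and $(2e^{-t})^{c'}\le e^{-5}$. Call an acceptance *ordinary* if its log ratio is at least $-t$. Given the past, a non-ordinary acceptance has probability at most $e^{-t}$.

Suppose that the current state has sub-probability density $f$ relative to $\pi$. By reversibility, the density of the next state on the event of an ordinary acceptance is

$$\tilde f(x)=\mathbb E\big[f(Y)(1\wedge e^{R_h(x,Y)});\ R_h(x,Y)\le t\big].$$

None of the three outcomes (rejection, ordinary acceptance, other acceptance) increases the supremum of the density. We now show that an ordinary acceptance lowers it, unless the step is too short.

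**Lemma 5.4.** *There is a constant $C_2$ such that, if $0\le f\le\beta$ and $\pi(f)\le1$:*

1. *For $h\ge C_2d^{-1/3}$, we have $\tilde f\le2e^{-t}\beta$ on $\Omega$.*
2. *For $h<C_2d^{-1/3}$, suppose that $K\ge d^{1/3}$, $\beta\ge e^{K/2}$ and $mhK\ge144\log d$. Then the same bound holds on $\Omega\setminus G$, for a set $G$ with $\beta\pi(G)\le d^{-5}\pi(f)$.*

*Proof.* The region $R_h<-t$ contributes at most $e^{-t}\beta$ to $\tilde f$. So the bound holds on $\Omega\setminus G$, where

$$G=\{x\in\Omega:\ \mathbb E[f(Y);|R_h(x,Y)|\le t]>e^{-t}\beta\}.$$

In case 1, Lemma 5.3(2) shows that $G$ is empty if $C_2$ is large.

In case 2, let $\rho=\sqrt{\log d}$, $x\in G$ and $|x'-x|\le\rho\sqrt h$. Apply Lemma 5.3(3) and Markov's inequality. Outside an event of probability $e^{-t}/2$, the proposal $Y$ from $x$ satisfies

$$|R_h(x',Y)-R_h(x,Y)|\le C\rho,\qquad q_h(x',Y)/q_h(x,Y)\ge e^{-C\rho-\rho^2/2}.$$

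Hence, for large $d$,

$$\int f(y)(1\wedge e^{R_h(x',y)})q_h(x',y)\,dy\ge\beta/d.$$

By reversibility, the left side has $\pi$-integral at most $\pi(f)$. So the $\rho\sqrt h$-neighbourhood $G^+$ of $G$ has $\pi(G^+)\le d\,\pi(f)/\beta\le e^{-K/4}$.

The Bakry-Ledoux isoperimetric inequality [7] states that the $r$-neighbourhood $E^r$ of a set $E$ satisfies

$$\Phi^{-1}(\pi(E^r))\ge\Phi^{-1}(\pi(E))+r\sqrt m, \tag{6}$$

where $\Phi$ is the standard normal distribution function. Write $\pi(G^+)=\Phi(-z)$, so that $z\ge\sqrt K/2$. Then

$$\pi(G)\le\Phi(-z-\rho\sqrt{mh})\le e^{-z\rho\sqrt{mh}}\,\pi(G^+)\le d^{-6}\pi(G^+).\qquad\square$$

*Proof of Theorem 5.2.* **Part 1.** Let $K_\infty=C_3d^{1/3}(\log d)^{4/3}$, with $C_3$ large. Suppose that the chain is $(K,\delta)$-warm at some time, where $K_\infty\le K\le d^{0.55}$. We claim that it is $(3K/4,\delta+d^{-4})$-warm after a further $N=\lfloor K/8\rfloor$ iterations.

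Condition on the adaptive parameter and remove an event of total probability $\delta$, so that the initial density is at most $e^K$. There are $3^N\le e^{K/7}$ strings of outcomes. Each determines the step sizes, and the density associated with each string remains at most $e^K$.

Put $h^\circ=cK^{-1/4}(\sqrt d+K)^{-1/2}$, with $c$ small. By Lemma 5.3(1), for every $h\le h^\circ$ we have $r_h\le r_0$ outside a set of measure $e^{-2K}$. The chance that the chain is ever in the set belonging to its current step size is at most $N3^Ne^{-K}$.

So Hoeffding's inequality and Lemma 2.2 apply. Outside an event of probability $e^{-cK}$, there are at least $2c_0N$ acceptances with step size at least $h^\circ/\theta$, and at least $c_0N$ of these are ordinary. The choice of $C_3$ ensures that $mKh^\circ/\theta\ge144\log d$.

At each such ordinary acceptance, apply Lemma 5.4 and discard the mass on $G\cup\Omega^c$. Continue until the bound on the density is at most $e^{K/2}$. This happens within $c_0N$ applications, since $e^{-5N}\le e^{-K/2}$.

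The masses of the strings of any given length sum to at most 1. So the total discarded mass is at most $N(d^{-5}+3^Ne^K\pi(\Omega^c))$. The remaining probability of ending in a set $E_\lambda$ of measure $e^{-3K/4}$ is at most $3^Ne^{-K/4}$. This proves the claim.

Theorem 4.2 with $\delta=d^{-4}$ supplies the initial value $K=C\sqrt d(\log d)^3$. We apply the claim $O(\log d)$ times, which takes $O(K)$ iterations. This shows that the chain is $(K_\infty,d^{-3})$-warm at all times after $C\sqrt d(\log d)^3\log(2+|x_0-x_*|)$.

**Part 2.** Consider the last $N=\lceil\sqrt d\,\rceil$ iterations. After increasing $C$, the chain is $(K_\infty,d^{-3})$-warm throughout them. Define $h^\circ$ using $K=K_\infty$, so that $h^\circ\ge c(d\log d)^{-1/3}$. A union bound and Hoeffding's inequality give $\mathrm{Rej}(h^\circ)\le2r_0N$, except with probability $2Nd^{-3}$. By Lemma 2.2, the median is then at least $h^\circ/\theta$.

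For the upper bound, use Lemma 5.4(1). The strings with at least $r_0N$ ordinary acceptances of step size at least $C_2d^{-1/3}$ have total probability at most

$$d^{-3}+3^Ne^{K_\infty}\big(e^{-5N}+N\pi(\Omega^c)\big)\le2d^{-3}.$$

Except with probability $e^{-cN}$, there are at most $r_0N$ non-ordinary acceptances. So $\mathrm{Acc}(C_2d^{-1/3})\le2r_0N$, and Lemma 2.2 bounds the median by $\theta C_2d^{-1/3}$.

**Part 3.** Remove an event of probability $d^{-3}$, so that $X_n$ has density at most $e^{K_\infty}$. Split this density into at most $d^2$ parts $f_h$, according to the value $h$ of $\hat h$. Let $P_h$ be the MALA kernel. Appendix C shows that $\mathrm{Var}_\pi(P_h^kf_h)\le d^{-8}$ for $h$ in the range of part 2 and $k$ as stated. The total variation error is therefore $O(d^{-2})$. □

## 6 Concluding Remarks

Under Condition 4.1, tuning by the acceptance rate burns in with the best possible exponent of the dimension, although the chain starts anywhere and the gain is constant. For the models of Section 5, the same rule moves on to the stationary scale $d^{-1/3}$, up to a logarithmic factor, which lies well inside the permitted range.

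A fixed preconditioner $\Gamma$ is covered by a linear change of variables. Since the initial state is arbitrary, the theorems also apply conditionally between successive updates of $\Gamma$, provided that the transformed target satisfies their conditions. We have not analysed how well $\Gamma$ is learned.

Three limitations remain. While adaptation continues, we bound the density ratio but not the total variation distance. Theorem 3.1 allows $\bar h=1/L$, but the later theorems need $L\bar h\le d^{-1/4}$. Finally, the bounded Hessian excludes the log-Gaussian Cox example of [19].

## A Proof of Proposition 4.3

Wasserstein bounds on the bias of the unadjusted chain, for the same class of targets, are given in [20]. We need variable steps and control of rare events. We obtain these by coupling through a change of measure, as in [3, 4].

Let $dY_t=-\frac12\nabla U(Y_t)\,dt+dW_t$ be stationary on $[0,S]$, where $W$ is now a Brownian motion. Write $\lfloor t\rfloor$ for the last partial sum of the steps that does not exceed $t$. Put

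$$\Delta_t=\tfrac12\big(\nabla U(Y_t)-\nabla U(Y_{\lfloor t\rfloor})\big),\qquad k(t,r)=e^{-(t-r)}\frac{S-t}{S-r}\mathbf 1_{\{r\le t\}},\qquad V_t=\int_0^tk(t,r)\Delta_r\,dr.$$

Then $V_0=V_S=0$ and $\dot V_t=\Delta_t-\alpha_tV_t$, where $\alpha_t=1+1/(S-t)$. So $\xi=Y+V$ satisfies $\xi_S=Y_S$ and

$$d\xi_t=-\tfrac12\nabla U(\xi_{\lfloor t\rfloor})\,dt+dW_t+u_t\,dt,\qquad|u_t|\le\alpha_t|V_t|+|V_{\lfloor t\rfloor}|,$$

with $u$ adapted.

We use the Lyons-Zheng decomposition [18]. It writes each increment of $\nabla U(Y)$ as half the difference between a forward martingale increment and a martingale increment of the reversed process. Both martingales have quadratic variation at most $I\,dt$. Hence $V_t$ is a combination, with bounded coefficients, of their integrals against a deterministic function $f_t$ satisfying

$$0\le f_t(v)\le\int_v^{v+\bar h}k(t,r)\,dr.$$

Consider the kernels $\alpha_tf_t(v)$ and $f_{\lfloor t\rfloor}(v)$ on $L^2[0,S]$. For $r\le t$ we have

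$$\alpha_tk(t,r)\le e^{-(t-r)}+\frac1{S-r},\qquad k(\lfloor t\rfloor,r)\le e^{1-(t-r)}.$$

By Young's and Hardy's inequalities, both kernels have operator norm at most $C\bar h$.

Young's inequality also gives $\|f_t\|_2^2\le\bar h^2\min(1,S-t)$. For $S-t\le1$, it gives in addition $\alpha_t^2\|f_t\|_2^2\le C\bar h\log^2(2/(S-t))$. Use the latter bound when $S-t\le\bar h^2$. Both squared Hilbert-Schmidt norms are then at most

$$\varepsilon:=C\bar h^2\big(S+\log(1/\bar h)\big).$$

Let $\mathcal M$ be either martingale, and let $A$ be a scalar kernel with $\|A\|^2\le1/2$. Linearising the square with an independent white noise, and using the exponential supermartingale of $\mathcal M$, gives

$$\mathbb E\exp\big(\tfrac12\|A\,d\mathcal M\|_{L^2}^2\big)\le\det(I-AA^*)^{-d/2}\le\exp\big(d\|A\|_{\rm HS}^2\big).$$

Since $\bar h$ is small, Hölder's inequality yields $\mathbb E\exp(6\int_0^S|u_t|^2dt)\le e^{Cd\varepsilon}$. The Girsanov density that removes $u$ therefore has second moment at most $e^{Cd\varepsilon}$.

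Under the new measure, $\xi$ is the unadjusted chain started from $\pi$. Writing $\mathcal Q$ for its $p$-step kernel, the Cauchy-Schwarz inequality gives

$$\pi\mathcal Q(E)\le e^{Cd\varepsilon}\pi(E)^{1/2}.$$

Finally, run chains from $x$ and $y$ with common noise until the last step. The last steps are Gaussian with variance $t_p\ge\underline h$, and their means differ by at most $e^{-mS/2}|x-y|$. Thus

$$\mathcal Q(x,E)^2\le\exp\big(e^{-mS}|x-y|^2/\underline h\big)\,\mathcal Q(y,E).$$

Integrate over the ball $|y-x_*|^2\le2d/m$, which has $\pi$-measure at least $1/2$. □

## B Proof of Lemma 5.3

Write $g=\nabla U(x)$, $H=\nabla^2U(x)$ and $Y=x+v$, where $v=w-\frac h2g$ and $w\sim N(0,hI)$. Primes on $g$, $H$ and $\zeta$ denote evaluation at $Y$. Put

$$\zeta=Bg,\qquad z=Bv,\qquad s_i=b_i\cdot x,\qquad\Theta=\sqrt d+|g|+\|\zeta\|_4^2.$$

Under $\pi$, each $\zeta_i$ is centred, and $\zeta_i$, $|g|$ and $\|\zeta\|_4$ are Lipschitz. Concentration gives $\|\Theta\|_{L^p(\pi)}\le C(\sqrt d+p)$. We also use the Aida-Stroock inequality [1]:

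$$\|F-\pi(F)\|_{L^p(\pi)}\le C\sqrt{p/m}\,\big\||\nabla F|\big\|_{L^p(\pi)},\qquad p\ge2. \tag{7}$$

The log ratio is

$$R=\sum_i\varphi_i(s_i,z_i)+\tfrac h8(|g|^2-|g'|^2),\qquad\varphi_i(s,z)=u_i(s)-u_i(s+z)+\tfrac z2\big(u_i'(s)+u_i'(s+z)\big).$$

Taylor's theorem gives

$$\partial_z\varphi_i=O(z^2),\qquad\partial_z^2\varphi_i=O(|z|),\qquad\partial_z\varphi_i=\tfrac14u_i'''(s)z^2+O(|z|^3),$$

$$\partial_s\varphi_i=O(z^2\wedge|z|^3),\qquad\partial_s\varphi_i=\tfrac1{12}u_i^{(4)}(s)z^3+O(z^4).$$

As a function of $(x,w)$,

$$\nabla_wR=B^T\partial_z\varphi-\tfrac h4H'g',\qquad\nabla_xR=B^T\partial_s\varphi-\tfrac h4(H'g'-Hg)-\tfrac h2H\nabla_wR. \tag{8}$$

Below, $\mathbb E$ averages over $w$ only. By (8), $\mathbb E|\nabla_wR|^2\le Ch^2\Theta^2$. Hence $\mathrm{Var}(R\mid x)\le Ch^3\Theta^2$.

**Part 1.** Let $F(x)=\mathbb ER$. Treating the cases $h|\zeta_i|\le1$ and $h|\zeta_i|>1$ separately gives $|\mathbb E\,\partial_s\varphi_i|\le Ch^2(1+\zeta_i^2)$.

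For $j=1,2$ we have $|\mathbb Eu_i^{(j)}(s_i+z_i)-u_i^{(j)}(s_i)|\le Ch(1+|\zeta_i|)$. In particular $|\mathbb E\zeta'-\zeta|\le Ch\Theta$. By the Gaussian Poincaré inequality, the covariance of $u_i''(s_i+z_i)$ and $\zeta_i'$ is $O(h)$. Since $H'g'=B^T(u_i''(s_i+z_i)\zeta_i')_i$, we obtain $|\mathbb EH'g'-Hg|\le Ch\Theta$.

Thus $|\nabla F|\le Ch^2\Theta$, and (7) gives

$$\|F-\pi(F)\|_{L^p(\pi)}\le Ch^2\sqrt p\,(\sqrt d+p).$$

It remains to bound $\pi(F)$. Let $\mu=\pi\otimes N(0,I)$ be the law of $(x,Z)$, where $w=\sqrt hZ$. The map $(x,Z)\mapsto(Y,-Z+\frac{\sqrt h}2(g+g'))$ is a volume-preserving involution with bounded Lipschitz constant. It changes the sign of $R$ and sends $\mu$ to $e^R\mu$. The logarithmic Sobolev inequality for $\mu$ therefore gives

$$0\le-\mu(R)=\mu(Re^R)\le C\mu\big(|\nabla_{x,Z}R|^2e^R\big)\le C\mu\big(|\nabla_{x,Z}R|^2\big).$$

By (8), the last expression is at most

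$$C\mu\Big(\sum_i(z_i^6+h^2z_i^2\zeta_i^2)+h^2|v|^2+h|\nabla_wR|^2\Big)\le Ch^3d.$$

Now $\mathbb ER_-\le|F|+Ch^{3/2}\Theta$. Markov's inequality with $p=K+1$ proves part 1.

**Part 2.** Let $\Lambda=g\cdot(Hg-\nabla\Delta U)$. Integration by parts gives $\pi(\Lambda)=\pi(\|H\|_F^2)\ge m^2d$. Differentiation gives $|\nabla\Lambda|\le C\Theta$. By (7) and concentration, the set

$$\Omega=\{|g|\le C\sqrt d,\ \ \|\zeta\|_4^2\le Cd^{3/5},\ \ \Lambda\ge m^2d/2\}$$

has the required measure. On $\Omega$ we have $\sum_i|\zeta_i|^3\le Cd^{11/10}$. We claim that, on $\Omega$,

$$\mathbb E\big|g\cdot\nabla_wR+\tfrac h4\Lambda\big|\le Chd^{7/8}. \tag{9}$$

Indeed, $g\cdot\nabla_wR=\sum_i\zeta_i\partial_z\varphi_i-\frac h4g\cdot H'g'$. Replace $\partial_z\varphi_i$ by $\frac14u_i'''(s_i)(b_i\cdot w)^2$, and replace $H'g'$ by $Hg$. The mean absolute error is at most

$$C\Big(h^{3/2}d+h^2\sum_i|\zeta_i|^3\Big)\le Chd^{7/8}.$$

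The resulting quadratic form in $w$ has mean $\frac h4g\cdot\nabla\Delta U$ and standard deviation at most $Ch\sqrt d$. This proves (9).

Take a smooth $\psi$ with $0\le\psi'\le1$, $\psi'=1$ on $[-t,t]$ and $|\psi|\le2t$. Gaussian integration by parts gives

$$\big|\mathbb E[\psi'(R)\,g\cdot\nabla_wR]\big|=h^{-1}\big|\mathbb E[\psi(R)\,g\cdot w]\big|\le2t|g|/\sqrt h.$$

Together with (9), this proves part 2.

**Part 3.** By (8) and antisymmetry, the gradient of $R_h(x,y)$ in $x$, at fixed $y$, has norm at most $C(\|B(y-x)\|_4^2+h|\nabla U(x)|)$. Put $y=Y$. Along the segment from $x\in\Omega$ to $x'$, the mean of this bound is at most $C(h\sqrt d+\rho^2h)\le Ch\sqrt d$. Integrate along the segment. □

## C Mixing with the frozen step size

We follow the conductance and spectral profile arguments of [11, 14]. Let $K=K_\infty$ and $c(d\log d)^{-1/3}\le h\le Cd^{-1/3}$.

By Lemma 5.3(1), there is a set $\Omega_h$ with $\pi(\Omega_h^c)\le e^{-3K}$ on which $\mathbb E(R_h)_-\le D_0:=C(\log d)^{2/3}$. From any point of $\Omega_h$, we have $R_h\ge-10D_0$ with probability at least 0.9.

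If $|x-x'|\le\sqrt h$, the two proposal laws are within 0.4 in total variation. So for $x,x'\in\Omega_h$ at such a distance, $P_h(x,\cdot)$ and $P_h(x',\cdot)$ have common mass at least $\omega=0.4e^{-10D_0}$. The same holds for the reversible kernel $\bar P=P_h^2$.

Let $\pi(A)\le p\le1/2$. The sets

$$A_1=\{x\in A\cap\Omega_h:\bar P(x,A^c)<\omega/2\},\qquad A_2=\{x\in\Omega_h\setminus A:\bar P(x,A)<\omega/2\}$$

are at least $\sqrt h$ apart. Put $\phi(p)^2=\min\{1,h\log(1/p)\}$. The complement of $A_1\cup A_2$ has measure at least $c\phi(p)\pi(A)$. This is immediate if either set has measure at most $\pi(A)/2$, and otherwise it follows from (6). By reversibility,

$$\int_A\bar P(x,A^c)\,\pi(dx)\ge c\omega\phi(p)\pi(A)-e^{-3K}. \tag{10}$$

Let $\mathcal E(f)=\mathrm{Var}_\pi f-\mathrm{Var}_\pi(P_hf)$, which is the Dirichlet form of $\bar P$. Suppose that $0\le f\le e^K$, $\pi(f)\le1$ and $v=\mathrm{Var}_\pi f\ge d^{-8}$.

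If $v\ge8$, put $\psi=(f-v/4)_+$. Otherwise, let $\psi$ be the positive or negative part of $f$ minus its median, whichever has the larger $L^2$ norm. In both cases

$$\mathcal E(\psi)\le\mathcal E(f),\qquad\pi(\psi^2)\ge v/2,\qquad\pi(\psi>0)\le p:=\min(1/2,4/v).$$

Integrate (10) over the level sets of $\psi^2$ and apply the Cauchy-Schwarz inequality. This gives

$$C\sqrt{\mathcal E(\psi)\,\pi(\psi^2)}\ge c\omega\phi(p)\pi(\psi^2)-e^{-K}.$$

For large $d$, the term $e^{-K}$ is at most half of the term before it. Therefore

$$\mathrm{Var}_\pi(P_hf)\le v\big(1-c\omega^2\min\{1,h\log(2+v)\}\big).$$

The bounds on $f$ are preserved by $P_h$. Iterating, the variance falls below $d^{-8}$ within

$$C\omega^{-2}(K+h^{-1}\log d)\le d^{1/3}\exp\{C(\log d)^{2/3}\}$$

steps, and it never increases. □
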